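# A Sharp Threshold for Approximate Complete-Linkage Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete-linkage method repeatedly merges the two clusters whose union has the smallest diameter. Großwendt and Röglin proved that in every normed space of constant dimension $d$ it approximates the diameter $k$-clustering problem within a constant factor. Fast implementations of agglomerative clustering often guarantee only that each merge is at most $c$ times as expensive as the cheapest one.

We ask for which $c$ the constant factor survives, and we prove that in Euclidean space of dimension $d\ge2$ it survives if and only if $c<2^{1/d}$. At $c=2^{1/d}$ the approximation factor jumps to $\Omega(k)$. The same holds for the $k$-center and the discrete $k$-center problem, and the positive result holds for every norm. Above the threshold, the worst-case factor for the diameter is $s^{\log_2c-1/d+o(1)}$, where $s$ bounds the number of points in an optimal cluster.

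## 1 Introduction

A hierarchical clustering describes a data set at all levels of detail at once. The usual way to compute one is *agglomerative*: one begins with singletons and keeps joining the two clusters that are cheapest to join. In the *complete-linkage method* the cost of joining two clusters is the diameter or the (discrete) radius of their union. In constant dimension this simple rule has a strong guarantee, since every level of the hierarchy is within a constant factor of optimal [8].

The guarantee refers to an algorithm that always finds the cheapest merge. Many fast agglomerative algorithms settle for a merge that is nearly the cheapest, and even an exact implementation does so when the distances contain measurement errors. The analysis in [8] suggests that this is harmless. It uses the greedy rule only to conclude that two nearby clusters cannot both remain untouched for long, and this stays true when merges are off by any constant factor. Nevertheless, we show that the guarantee tolerates only a specific amount of error, and we determine that amount.

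### 1.1 Problem Definitions and Algorithms

Let $P$ be a finite subset of a metric space $(Y,\mathrm{dist})$, typically $\mathbb R^d$ with a norm. For a non-empty set $C\subseteq P$ we consider three costs.

- **diameter $k$-clustering problem**: $\mathrm{diam}(C)=\max_{x,y\in C}\mathrm{dist}(x,y)$.
- **$k$-center problem**: $\mathrm{rad}(C)=\inf_{y\in Y}\max_{x\in C}\mathrm{dist}(x,y)$.
- **discrete $k$-center problem**: $\mathrm{drad}(C)=\min_{y\in C}\max_{x\in C}\mathrm{dist}(x,y)$.

They satisfy
$$\mathrm{diam}(C)/2\le \mathrm{rad}(C)\le\mathrm{drad}(C)\le\mathrm{diam}(C).\tag{1}$$
Fix $X\in\{\mathrm{diam},\mathrm{rad},\mathrm{drad}\}$. A *$k$-clustering* $\mathcal C$ is a partition of $P$ into $k$ non-empty sets, and its cost $X(\mathcal C)$ is the largest cost of one of them. We write $\mathcal O_k$ for a $k$-clustering of minimum cost and call its members *optimal clusters*.

For $c\ge1$, a *$c$-run* is a sequence of clusterings $\mathcal C_{|P|},\dots,\mathcal C_1$ that starts with the singletons and in which $\mathcal C_i$ arises from $\mathcal C_{i+1}$ by merging two clusters $A,B$ with
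$$X(A\cup B)\le c\cdot\min\{X(A'\cup B') : A',B'\in\mathcal C_{i+1},\ A'\ne B'\}.$$
The $1$-runs are the executions of the complete-linkage method **CL**. The *approximation factor* of a run for $k<|P|$ is $X(\mathcal C_k)/X(\mathcal O_k)$.

We call $Y$ *$(K,D)$-homogeneous*, where $K\ge1$ and $D>0$, if for all $0<r\le R$ every ball of radius $R$ can be covered by at most $K(R/r)^D$ balls of radius $r$. By the standard volume argument, $\mathbb R^d$ with any norm is $(3^d,d)$-homogeneous. A space of doubling dimension $D$ is $(2^D,D)$-homogeneous.

### 1.2 Related Work

For general metrics, Dasgupta and Long [6] showed that the approximation factor of **CL** is $\Omega(\log k)$. Arutyunova et al. [3] raised this to $\Omega(k)$ and gave polynomial upper bounds, which Dasgupta and Laber [5] improved to $O(k^{1.30})$ for the diameter.

For norms on $\mathbb R^d$ with constant $d$, Ackermann et al. [2] proved a bound of $O(\log k)$ for all three objectives. Their analysis has two phases. In the first, a pigeonhole argument finds many pairs of similar clusters. In the second, the number of clusters in excess of $k$ is repeatedly halved. Großwendt and Röglin [8] improved the second phase and obtained the bound $O(1)$. For this they introduced *clustering intersection graphs* and treated their connected components separately. All these results concern the case $c=1$.

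Approximate merges are a standard tool for speeding up agglomerative methods, for instance in the work of Abboud et al. [1], Dhulipala et al. [7], and Bateni et al. [4]. For complete linkage in constant dimension, Krznaric and Levcopoulos [9] gave algorithms with running time $O(|P|\log|P|)$ that are exact for $\ell_1$ and $\ell_\infty$ and approximate for the other $\ell_p$-metrics. We are not aware of earlier work on how much error the guarantees of [2, 8] tolerate.

### 1.3 Our Results

Our main result is that for $d\ge2$, every $\ell_p$-norm with $1<p<\infty$, and each of the three objectives,
$$c\text{-runs in }\mathbb R^d\text{ have a bounded approximation factor}\iff c<2^{1/d}.$$
For $c=2^{1/d}$ the factor can be $k/4$, even if the run may keep any prescribed number of additional clusters. The admissible relative error is thus about $41\%$ in the plane, $26\%$ in three dimensions, and $(\ln2)/d$ for large $d$. For the diameter, the same threshold applies to the exact method on perturbed distances.

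The reason is a race between two rates. Where clusters are crowded, a $c$-run must roughly halve their number whenever the scale grows by a factor of $c$. The number of balls needed to cover a region can halve whenever the scale grows by a factor of $2^{1/d}$. Below the threshold the run keeps up. Above it, clusters can pile up, provided that they become crowded in the first place. Arranging this with no slack to spare is the main difficulty of the lower bound. We do it by slowly shearing a tiling by boxes into a tiling by needles.

We also determine what happens above the threshold. If the optimal clusters have at most $s$ points, then for $\mathrm{diam}$ and $\mathrm{rad}$ the worst-case factor is
$$s^{\max\{0,\ \log_2c-1/d\}+o(1)}.$$
This holds for all $d\ge1$, all $c\ge1$, and all $\ell_p$-norms with $1\le p\le\infty$. For other norms we prove it for all $c$ outside the interval $(2^{1/d},2^{1/(d-1)}]$.

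The upper bounds hold in every homogeneous space. They therefore contain the $O(1)$ bound of [8] and extend it to doubling metrics. Their proof uses the pigeonhole and halving ideas of [2] and the component-wise view of [8], with a count that loses nothing in the exponent.

Section 2 proves the upper bound. Section 3 introduces the periodic instances behind all our lower bounds. Section 4 constructs the needles and derives the main theorems.

## 2 Clustering Intersection Graphs of Approximate Runs

Fix an objective $X$, a $c$-run, and $k<|P|$. We scale the metric so that $X(\mathcal O_k)=1/2$. By (1), every optimal cluster then has diameter at most $1$. For $x>0$ let $\mathcal A_x$ be the clustering just before the first merge of cost greater than $x$, or $\mathcal C_1$ if there is no such merge. For $x\le y$, the clustering $\mathcal A_x$ refines $\mathcal A_y$.

**Lemma 1.** *Every cluster of $\mathcal A_x$ has cost at most $x$ and diameter at most $2x$. Distinct clusters $A,B\in\mathcal A_x$ satisfy $\mathrm{diam}(A\cup B)\ge X(A\cup B)>x/c$. If $|\mathcal A_x|\le k$, then $X(\mathcal C_k)\le x$.*

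*Proof.* All merges that lead to $\mathcal A_x$ cost at most $x$. The next one costs more than $x$ and at most $c\cdot X(A\cup B)$. The statements about diameters follow from (1). ∎

### 2.1 Definition and Fundamental Properties

**Definition 2 ([8]).** *The* clustering intersection graph *$G_x$ has vertex set $\mathcal A_x$. For each optimal cluster it has one hyperedge, which consists of the clusters of $\mathcal A_x$ that meet this optimal cluster. Distinct vertices in a common hyperedge are* neighbors.

We call $Q\subseteq P$ *closed at time $y$* if it is both a union of optimal clusters and a union of clusters of $\mathcal A_y$. The points of a connected component of $G_y$ form such a set, and a set that is closed at time $y$ is closed at all earlier times.

For $x\le y$, let $n_Q(x)$ be the number of clusters of $\mathcal A_x$ in $Q$. Let $u_Q(x,y)$ be the number of those that *survive* until time $y$, i.e., that also belong to $\mathcal A_y$. Every other cluster of $\mathcal A_y$ in $Q$ contains at least two clusters of $\mathcal A_x$. Hence
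$$n_Q(y)\le\tfrac12\big(n_Q(x)+u_Q(x,y)\big).\tag{2}$$

### 2.2 The First Phase

In this subsection the space is $(K,D)$-homogeneous. We first show that few clusters survive when the scale grows by slightly more than $c$.

**Lemma 3.** *Let $0<\varepsilon\le1$ and $y=c(1+\varepsilon)x$. Every ball of radius $x$ meets at most $L=2^{K(6/\varepsilon)^D}$ clusters of $\mathcal A_x\cap\mathcal A_y$.*

*Proof.* These clusters lie in the concentric ball of radius $3x$. Cover it by at most $K(6/\varepsilon)^D$ balls of radius $\varepsilon x/2$. If there are more than $L$ clusters, then two of them, $A$ and $B$, meet exactly the same small balls. Then every point of $B$ is within distance $\varepsilon x$ of a point of $A$.

It follows that $X(A\cup B)\le x+\varepsilon x=y/c$. For the diameter this is the triangle inequality, and for the two radii we keep the center of $A$. This contradicts Lemma 1 for $\mathcal A_y$. ∎

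**Lemma 4.** *Let $\beta\ge1/D$ and $\beta>\log_2c$. Assume that every optimal cluster has at most $s$ points, and let $x_0=s^{\beta-1/D}$. There is a number $M\ge1$, depending only on $K,D,c,\beta$, such that $n_Q(x_0)\le Mm$ for every union $Q$ of $m$ optimal clusters that is closed at time $x_0$.*

*Proof.* Choose $\varepsilon\in(0,1]$ with $q:=c(1+\varepsilon)<2^\beta$, and let $y_i=x_0q^{-i}$. We iterate (2). Since $2^{-i}n_Q(y_i)\le2^{-i}|P|$ tends to $0$, we obtain
$$n_Q(x_0)\le\sum_{i\ge1}2^{-i}\,u_Q(y_i,y_{i-1}).$$

We claim that every optimal cluster can be covered by at most $Kq^{i/\beta}$ balls of radius $y_i$. If $y_i\ge1$, one ball suffices. Otherwise $K\min\{s,y_i^{-D}\}$ balls suffice, and with $\tau=1/(\beta D)\in(0,1]$ we have
$$\min\{s,y_i^{-D}\}\le s^{1-\tau}y_i^{-D\tau}=s^{1-\tau}x_0^{-1/\beta}q^{i/\beta}=q^{i/\beta}.$$

Lemma 3 now gives $u_Q(y_i,y_{i-1})\le mKLq^{i/\beta}$. So we can take $M=KL\sum_{i\ge1}(q^{1/\beta}/2)^i$, which is finite because $q<2^\beta$. ∎

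### 2.3 The Second Phase

The next lemma holds in every metric space and for every $c$. Like the $2$-matchings of [8], it exploits pairs of vertices at distance at most two.

**Lemma 5.** *Let $x_0,M\ge1$. Assume that $n_Q(x_0)\le Mm$ for every $m$ and every union $Q$ of $m$ optimal clusters that is closed at time $x_0$. Then $|\mathcal A_x|\le k$ for $x=(8c)^{\lceil\log_2M\rceil+3}x_0$.*

*Proof.* Let $x_i=(8c)^ix_0$ and $r=\lceil\log_2M\rceil+2$. If two vertices of $G_{x_i}$ are neighbors or have a common neighbor, their union has diameter at most $6x_i+2\le x_{i+1}/c$. By Lemma 1, they do not both survive until time $x_{i+1}$.

Suppose that $|\mathcal A_{x_{r+1}}|>k$. Then some connected component of $G_{x_{r+1}}$ has $m\ge1$ hyperedges and $V>m$ vertices. Let $Q$ be its set of points. No two survivors meet the same optimal cluster, so $u_Q(x_i,x_{i+1})\le m$ for $i\le r$. By (2),
$$n_Q(x_{i+1})-m\le\tfrac12\big(n_Q(x_i)-m\big),$$
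and therefore $n_Q(x_r)\le m+2^{-r}Mm\le5m/4$.

The component is connected and $V\ge2$. Hence each of its vertices meets an optimal cluster that it does not contain, and so it contains a cluster of $\mathcal A_{x_r}$ that has a neighbor in $G_{x_r}$. Thus at least $V$ vertices of $G_{x_r}$ in $Q$ have a neighbor.

To each of these vertices that survives until time $x_{r+1}$, assign one of its neighbors. By the first paragraph, the assigned vertices are distinct and do not survive. Hence at least $V/2$ vertices in $Q$ do not survive, and (2) yields
$$V=n_Q(x_{r+1})\le n_Q(x_r)-V/4\le5m/4-V/4.$$
This means $V\le m$, a contradiction. ∎

Lemmas 1, 4, and 5 together give the upper bound.

**Theorem 6.** *Let the space be $(K,D)$-homogeneous, let $\beta\ge1/D$ and $\beta>\log_2c$, and assume that the clusters of $\mathcal O_k$ have at most $s$ points. For each of the three objectives, every $c$-run satisfies*
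$$X(\mathcal C_k)\le O\big(s^{\beta-1/D}\big)\cdot X(\mathcal O_k),$$
*where the constant depends only on $K,D,c,\beta$. In particular, if $c<2^{1/D}$, then the choice $\beta=1/D$ shows that every $c$-run is an $O(1)$-approximation for all $k$.*

## 3 Periodic Runs

From now on the space is $\mathbb R^d$ with a norm $\|\cdot\|$, and $\lambda=2^{1/d}$. We number the coordinates from $0$ to $d-1$. For $i\in\mathbb Z$, we write $u[i]$ for coordinate $i\bmod d$ of a vector $u$, and $e_i$ for the corresponding standard basis vector.

### 3.1 Patterns and Their Density

In our instances the run proceeds level by level, and all clusters of a level are translates of each other. Let $v_0,\dots,v_{T-1}\in\mathbb R^d$ and let $\Lambda$ be a lattice of full rank. Define
$$S_0=\{0\},\qquad S_{t+1}=S_t\cup(S_t+v_t),\qquad x_t=\mathrm{diam}(S_t).$$
The *blocks of level $t$* are the sets $S_t+\sum_{i=t}^{T-1}\sigma_iv_i+g$ with $\sigma_i\in\{0,1\}$ and $g\in\Lambda$. Any two of them differ by a vector from the set of *offsets*
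$$\Delta_t=\Big\{\sum_{i=t}^{T-1}\sigma_iv_i+g\ :\ \sigma_i\in\{-1,0,1\},\ g\in\Lambda,\ (\sigma,g)\ne0\Big\}.$$

Let $F_t(u)=\max_{z\in S_t-S_t}\|z+u\|$ be the largest distance between a point of $S_t$ and a point of $S_t+u$. The function $F_t$ is convex, even, and $1$-Lipschitz, with $F_t(u)\ge\|u\|$ and $F_t(u)\ge F_t(0)=x_t$. In particular $F_t(u)=\mathrm{diam}(S_t\cup(S_t+u))$ and $x_{t+1}=F_t(v_t)$.

**Definition 7.** *The tuple $(v_0,\dots,v_{T-1};\Lambda)$ is a* $c$-pattern *if $0\notin\Delta_0$ and $x_{t+1}\le cF_t(u)$ for all $t<T$ and $u\in\Delta_t$. It is* strong *if in addition $\mathrm{drad}(S_{t+1})\le c\cdot\mathrm{drad}(Z)$ for all $t<T$ and every finite union $Z$ of at least two blocks of level $t$. Its* density *is $x_T/(\det\Lambda)^{1/d}$.*

**Lemma 8.** *Consider a $c$-pattern, a finite non-empty set $U\subseteq\Lambda$, and $P=S_T+U$. For $X\in\{\mathrm{diam},\mathrm{rad}\}$ there is a $c$-run on $P$ with $\mathcal C_{|U|}=\{S_T+g:g\in U\}$. If the pattern is strong, the same holds for $X=\mathrm{drad}$.*

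*Proof.* Since $0\notin\Delta_0$, the blocks of each level are disjoint. For $t=0,\dots,T-1$ we create the blocks of level $t+1$ in $P$ one after another, each from its two halves. During this stage every possible merge yields a union $Z$ of at least two blocks of level $t$, so $x_{t+1}\le c\cdot\mathrm{diam}(Z)$.

This settles the diameter. The set $S_{t+1}$ is centrally symmetric, so $\mathrm{rad}(S_{t+1})=x_{t+1}/2\le c\cdot\mathrm{rad}(Z)$. For the discrete radius the required inequality is the definition of a strong pattern. After level $T$ we finish the run greedily. ∎

Above the threshold, a single pattern of large density can be amplified until it matches the exponent of Theorem 6.

**Lemma 9.** *Let $c>\lambda$ and $X\in\{\mathrm{diam},\mathrm{rad}\}$, and assume that there are $c$-patterns of arbitrarily large density. Then for every large $s$ there are $P$ and $k$ such that all optimal clusters have at most $s$ points and some $c$-run has approximation factor $\Omega(s^{\log_2c-1/d})$.*

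*Proof.* By Minkowski's theorem there is a constant $\kappa$, depending on the norm, such that every lattice $\Lambda$ has a non-zero vector of length at most $r=\kappa(\det\Lambda)^{1/d}$. Fix a $c$-pattern with
$$x_T\ge4r/(c-\lambda).\tag{3}$$

We extend it by one level. Let $g$ be a shortest non-zero vector of $\Lambda$. Then $F_T(g)\le x_T+r\le cx_T$. Let $j$ be the largest odd integer with $F_T(jg)\le cx_T$, and set $v_T=jg$. Then
$$cx_T-2r\le x_{T+1}\le cx_T.$$
Since $g\notin2\Lambda$, some sublattice $\Lambda'$ of index $2$ does not contain $g$, and hence does not contain $v_T$. The tuple $(v_0,\dots,v_T;\Lambda')$ is a $c$-pattern, because its offsets of each level $t\le T$ are offsets of level $t$ of the old pattern, and $x_{T+1}\le cx_T$. Its Minkowski bound is $r'=\lambda r$, and
$$x_{T+1}-\frac{2r'}{c-\lambda}\ge c\Big(x_T-\frac{2r}{c-\lambda}\Big).$$
So (3) is preserved. After $i$ extensions we have a top block $S^*$ of diameter at least $c^ix_T/2$ and a lattice $\Lambda^*$ with $h:=(\det\Lambda^*)^{1/d}=O(\lambda^i)$. Moreover $S^*+\Lambda^*\subseteq S_T+\Lambda$.

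Let $U=\Lambda^*\cap[0,R]^d$, $k=|U|$, and $P=S^*+U$. As $R\to\infty$ we have $k=(1+o(1))(R/h)^d$, while $P$ is covered by $(1+o(1))(R/2h)^d$ cubes of side length $2h$. For large $R$ this gives $X(\mathcal O_k)=O(\lambda^i)$. By Lemma 8, some $c$-run has approximation factor $\Omega((c/\lambda)^i)$.

Finally, $P$ lies in the fixed periodic set $S_T+\Lambda$, and the optimal clusters have diameter $O(\lambda^i)$. Hence they have $O(2^i)$ points. The lemma follows with $i=\log_2s-O(1)$. ∎

### 3.2 The One-Dimensional Case

**Lemma 10.** *For $d=1$ and $c>2$ there are $c$-patterns of arbitrarily large density.*

*Proof.* Here $F_t(u)=x_t+|u|$. Let $\Lambda=2^T\mathbb Z$ and $v_t=j_t2^t$, where $j_t\ge1$ is the largest odd integer with $x_t+j_t2^t\le c(x_t+2^t)$. Every offset of level $t$ is a non-zero multiple of $2^t$, so this is a $c$-pattern. The choice of $j_t$ implies $x_{t+1}>c(x_t+2^t)-2^{t+1}\ge cx_t$. As $x_1\ge1$, the density is at least $c^{T-1}/2^T$. ∎

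For every real $D\ge1$, the line with the metric $|x-y|^{1/D}$ is $(3,D)$-homogeneous, and its $c$-runs are the $c^D$-runs of the ordinary line. By Lemmas 9 and 10, the value $2^{1/D}$ in Theorem 6 cannot be increased for any such $D$.

### 3.3 Arbitrary Norms

For $d\ge2$ we can make a merge more expensive by sliding one of the two blocks along $e_0$. This locates the threshold of every norm up to an additive $O(1/d^2)$.

**Lemma 11.** *For $d\ge2$, every norm, and $c>2^{1/(d-1)}$, there are $c$-patterns of arbitrarily large density.*

*Proof.* Let $\pi\colon\mathbb R^d\to\mathbb R^{d-1}$ delete coordinate $0$, and let $\Gamma_0=\mathbb Z^{d-1}$. Given $S_t$ and a lattice $\Gamma_t$, let
$$\mu_t=\min\{F_t(u):\pi(u)\in\Gamma_t\setminus\{0\}\}.$$
The minimum exists and is positive, because $F_t(u)\ge\|u\|$ and the feasible set is closed. Since $F_t(u/2)\le F_t(u)$, some minimizer $u$ has $\pi(u)\notin2\Gamma_t$. By adding a suitable multiple of $e_0$ to it we obtain $v_t$ with $F_t(v_t)=c\mu_t$. Let $\Gamma_{t+1}$ be a sublattice of $\Gamma_t$ of index $2$ that does not contain $\pi(v_t)$.

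After $T$ steps let $\Lambda=h\mathbb Z\times\Gamma_T$ with $h=x_T/\|e_0\|$. An offset $u\in\Delta_t$ either has $\pi(u)\in\Gamma_t\setminus\{0\}$ or is a non-zero integer multiple of $he_0$. In the first case $cF_t(u)\ge c\mu_t=x_{t+1}$, and in the second $F_t(u)\ge x_T\ge x_{t+1}$. So we have a $c$-pattern.

Since $x_{t+1}=c\mu_t\ge cx_t$, the $d$-th power of its density is $x_T^d/(h2^T)=\Omega((c^{d-1}/2)^T)$. ∎

## 4 Approximation Factor at the Threshold in the Case $d\ge2$

In Sections 4.1 and 4.2 we assume that $d\ge2$ and that $\|\cdot\|$ is the $\ell_p$-norm with $1<p<\infty$. The vectors $v_t=\lambda^te_t$ double a box in one coordinate after another, and its diameter grows by a factor of about $\lambda$ per level. We deform this process continuously, without changing its growth rate, until the blocks are thin needles parallel to $e_0$.

### 4.1 From Boxes to Needles

For $t\in\mathbb Z$ let $b_t=\sum_{i=t}^{t+d-1}\lambda^ie_i$, and let $a=\|b_0\|\ge1$. Then $\|b_t\|=a\lambda^t$ and $b_{t+1}-b_t=\lambda^te_t$.

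For $\theta\in[0,1]$, let $z_t(\theta)$ agree with $\theta b_t$ in the coordinates $1,\dots,d-1$, and let
$$z_t(\theta)[0]=\big((1-\theta^p)a^p\lambda^{pt}+\theta^p\,b_t[0]^p\big)^{1/p}.$$
With $w_t(\theta)=z_{t+1}(\theta)-z_t(\theta)$ we have
$$\|z_t(\theta)\|=a\lambda^t,\qquad z_{t+d}(\theta)=2z_t(\theta),\qquad z_t(\theta)=\sum_{i<t}w_i(\theta),\qquad w_t(1)=\lambda^te_t.\tag{4}$$
The vectors $w_t(\theta)$ are continuous in $\theta$ and have non-negative coordinates. They have the following triangular form.

i) If $d\nmid t$, then $w_t(\theta)$ is $\theta\lambda^te_t$ plus a multiple of $e_0$.

ii) If $d\mid t$, then $w_t(\theta)=f(\theta)\lambda^te_0$, where $f(\theta)=z_1(\theta)[0]-z_0(\theta)[0]$.

Since $b_0[0]=1$ and $b_1[0]=2$, the function $f$ is positive on $[0,1]$, and $f(1)=1$. We denote its extreme values by $f_{\min}$ and $f_{\max}$.

**Construction of the vectors $v_t$.** We let $\theta$ decrease slowly, and we stretch the vectors slightly so that the blocks do not collide. For parameters $t_0\ge d$, $\gamma\in(1,\lambda]$, and $\nu\in[1/\gamma,1)$, let
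$$\rho_t=\gamma^{\max\{0,t-t_0\}},\qquad\theta_t=\nu^{\max\{0,t-t_0\}}.$$
For $t\ge0$, let $v_t$ be the vector $\rho_tw_t(\theta_t)$ with coordinate $0$ rounded down to an integer. Set $h_t=v_t[t]$ and $y_t=\sum_{i=0}^{t-1}v_i$. The set $S_t$ lies in the axis-parallel box with opposite corners $0$ and $y_t$, and it contains both corners. Hence $x_t=\|y_t\|$.

**Lemma 12.** *For every $\eta>0$ the parameters can be chosen such that*

*(a) $v_t=\lambda^te_t$ for $t\le t_0$, and $h_t\ge\lambda^t$ and $h_{t+d}\ge2h_t$ for all $t\ge0$,*

*(b) $\|y_j-\rho_tz_j(\theta_t)\|\le\eta\rho_t\lambda^t$ for all $t\ge t_0$ and $0\le j\le t+1$.*

*Proof.* Put $v_i=0$ for $i<0$. By (4), the left-hand side of (b) is at most $\sum_{i\le t}\|v_i-\rho_tw_i(\theta_t)\|$. There are only $d$ different functions $\lambda^{-i}w_i$, and they are bounded and uniformly continuous. We split the sum into three parts and make each at most $\eta\rho_t\lambda^t/3$.

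First, the $i$-th term is $O(\rho_t\lambda^i)$, with a constant that does not depend on the parameters. So we can fix $N\ge d$ such that the terms with $i\le t-N$ contribute at most $\eta\rho_t\lambda^t/3$.

Second, rounding changes the other $N$ terms by at most $N$ in total. We choose $t_0\ge N$ with $N\le\eta\lambda^{t_0}/3$.

Third, without rounding each of these $N$ terms equals $\rho_t\|(\rho_i/\rho_t)w_i(\theta_i)-w_i(\theta_t)\|$, where $\gamma^{-N}\le\rho_i/\rho_t\le1$ and $|\theta_i-\theta_t|\le1-\gamma^{-N}$. If $\gamma$ is close enough to $1$, their sum is at most $\eta\rho_t\lambda^t/3$ for every $\nu\in[1/\gamma,1)$. This proves (b).

Finally, choose $\nu$ so close to $1$ that $\gamma f(\nu\theta)\ge f(\theta)$ for all $\theta\in[0,1]$. Then the sequences $\rho_t\theta_t$ and $\rho_tf(\theta_t)$ start at $1$ and are non-decreasing. We have
$$h_t=\rho_t\theta_t\lambda^t\ \text{ if } d\nmid t,\qquad h_t=\lfloor\rho_tf(\theta_t)\lambda^t\rfloor\ \text{ if } d\mid t.\tag{5}$$
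Now (a) follows, because $\lambda^t$ is an integer for $d\mid t$ and $\lfloor2r\rfloor\ge2\lfloor r\rfloor$ for all $r$. ∎

### 4.2 Analysis of the Pattern at Different Levels

Fix parameters as in Lemma 12 and some $T>t_0$. Let $\Lambda$ be the lattice with basis $h_Te_T,\dots,h_{T+d-1}e_{T+d-1}$. Every point of every block has an integer in coordinate $0$. The triangular form keeps the offsets away from zero.

**Lemma 13.** *Let $t\le T$, $u\in\Delta_t$, and $I=\{t,\dots,t+d-1\}$. For every $i\in I$ with $d\nmid i$, either $u[i]=0$ or $|u[i]|\ge h_i$. Moreover $|u[i]|\ge h_i$ for at least one $i\in I$. In particular $0\notin\Delta_0$.*

*Proof.* Write $u=\sum_{j=t}^{T-1}\sigma_jv_j+\sum_{j=T}^{T+d-1}\sigma_jh_je_j$ with integers $\sigma_j$, not all zero, such that $|\sigma_j|\le1$ for $j<T$. For $i\in I$ let $H_i$ be the sum of $\sigma_jh_j$ over all $j\equiv i\pmod d$. If some coefficient in this residue class is non-zero and $j$ is the largest such index, then Lemma 12(a) gives
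$$|H_i|\ge h_j-h_{j-d}-\dots-h_i\ge h_i.$$
For $d\nmid i$ we have $u[i]=H_i$. If all coefficients in these classes vanish, then the class of $0$ has a non-zero coefficient, and $u[i]=H_i$ holds for $d\mid i$ as well. ∎

On the early levels the blocks are still grids, and all costs can be computed exactly.

**Lemma 14.** *There is a number $c_0<\lambda$ such that the inequalities required of a strong $c_0$-pattern hold for all $t<t_0$.*

*Proof.* Let $I=\{t,\dots,t+d-1\}$. For $t\le t_0$ the set $S_t$ is a product of arithmetic progressions. The progression in coordinate $i\in I$ has $2^{\lfloor i/d\rfloor}$ terms and length $L_i=\lambda^i(1-2^{-\lfloor i/d\rfloor})$. Its discrete radius is $r_i=0$ for $i<d$ and $r_i=\lambda^i/2$ for $i\ge d$.

Let $t<t_0$ and $u\in\Delta_t$. By Lemmas 12(a) and 13,
$$F_t(u)^p=\sum_{i\in I}(L_i+|u[i]|)^p\ge x_t^p+\min_{i\in I}\big((L_i+\lambda^i)^p-L_i^p\big).$$
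Both $L_i$ and $\lambda^i$ are non-decreasing in $i$, so by convexity the minimum is attained at $i=t$. The right-hand side then equals $x_{t+1}^p$. Hence $x_{t+1}\le F_t(u)$.

For $R_t=\mathrm{drad}(S_t)$ we have
$$R_t^p=\sum_{i\in I}r_i^p=\sum_{j=\max\{0,t-d\}}^{t-1}\lambda^{pj},\qquad\text{and thus}\qquad R_{t+1}^p\le\lambda^pR_t^p+1.$$
Let $Z$ be a finite union of at least two blocks of level $t$. Let $q$ be its center, $A$ the block containing $q$, and $A+u$ another block in $Z$. For $i\in I$, let $m_i$ be the largest difference in coordinate $i$ between $q$ and a point of $A+u$. As $A+u$ is a product set, $\mathrm{drad}(Z)^p\ge\sum_im_i^p$.

We have $m_i\ge|u[i]|$ because $q+u\in A+u$. We also have $m_i\ge r_i$. For $d\nmid i$ this holds because $u[i]=0$ or $|u[i]|\ge\lambda^i$. For $d\mid i$ it holds because $q[0]$ is an integer and the points of $A+u$ take $\lambda^i$ consecutive integer values in this coordinate. By Lemma 13 some $i$ even satisfies $m_i\ge\lambda^i$, and therefore
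$$\mathrm{drad}(Z)^p\ge R_t^p+\lambda^{pi}-r_i^p\ge R_t^p+1.$$
Hence $(R_{t+1}/\mathrm{drad}(Z))^p\le(\lambda^pR_t^p+1)/(R_t^p+1)<\lambda^p$. There are only finitely many $t<t_0$, so the lemma follows. ∎

On the later levels the diameter grows by a factor of at most slightly more than $\lambda$. Strict convexity of the norm pays for the excess.

**Lemma 15.** *For every $\theta\in(0,1)$, the parameters and $T$ can be chosen such that $(v_0,\dots,v_{T-1};\Lambda)$ is a strong $c$-pattern for some $c<\lambda$, and such that for $T\le i<T+d$*
$$h_i\le8\theta x_T\ \text{ if } d\nmid i,\qquad h_i\le8f_{\max}x_T\ \text{ if } d\mid i.$$
*In particular, there are $\lambda$-patterns of arbitrarily large density.*

*Proof.* Let $\xi=\theta f_{\min}/(4a)$. There is a $\delta>0$ such that
$$\max\{\|y+u\|,\|y-u\|\}\ge(1+\delta)\|y\|\quad\text{whenever }\|u\|\ge\xi\|y\|.\tag{6}$$
For $\|u\|=\xi\|y\|$ this follows from strict convexity and compactness. It extends to longer $u$ because the left-hand side is convex and even in $u$. Choose $\eta\in(0,1/2]$ so small that
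$$c_1:=\frac{a\lambda+4\eta}{(a-\eta)(1+\delta)}<\lambda.$$
Apply Lemma 12 with this $\eta$, and let $T$ be the first index with $\theta_T\le\theta$. By Lemma 12(b) and (4), all $t\ge t_0$ satisfy
$$\tfrac12\rho_t\lambda^t\le(a-\eta)\rho_t\lambda^t\le x_t\le2a\rho_t\lambda^t.\tag{7}$$

Let $t_0\le t<T$. We first bound the cost of the intended merge. Every point of $S_{t+1}$ is within distance $\|y_{t+1}\|/2$ of $y_{t+1}/2$. We use $y_{t+1-d}\in S_{t+1}$ as the center. Since $z_{t+1-d}=z_{t+1}/2$, Lemma 12(b) gives
$$x_{t+1}\le2\,\mathrm{drad}(S_{t+1})\le\|y_{t+1}\|+\|2y_{t+1-d}-y_{t+1}\|\le(a\lambda+4\eta)\rho_t\lambda^t.$$

Next we bound the cost of any merge from below. By (5), every $i\ge t$ satisfies $h_i\ge\theta f_{\min}\rho_t\lambda^t/2\ge\xi x_t$. Here we used $\theta_t>\theta$ and the fact that rounding down a number that is at least $1$ loses at most half of it. By Lemma 13, every $u\in\Delta_t$ has $\|u\|\ge\xi\|y_t\|$. As $\pm y_t\in S_t-S_t$, inequalities (6) and (7) give
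$$F_t(u)\ge(1+\delta)(a-\eta)\rho_t\lambda^t.$$

Together these bounds show $x_{t+1}\le2\,\mathrm{drad}(S_{t+1})\le c_1F_t(u)$. By (1), a set that contains two blocks with offset $u$ has discrete radius at least $F_t(u)/2$. In view of Lemmas 13 and 14, we have a strong $c$-pattern for $c=\max\{1,c_0,c_1\}<\lambda$.

For $T\le i<T+d$ we have $\rho_i\lambda^i\le4\rho_T\lambda^T\le8x_T$ and $\theta_i\le\theta$. So (5) yields the bounds on $h_i$. They imply $\det\Lambda\le(8x_T)^df_{\max}\theta^{d-1}$, and the density tends to infinity as $\theta\to0$. ∎

### 4.3 Approximation Factor of $c$-Runs

We now place many needles side by side. The run keeps the needles as its clusters, whereas a good clustering cuts across them.

**Theorem 16.** *Let $d\ge2$, let $X$ be any of the three objectives, and let $1\le k\le k'$. For the $\ell_p$-norm with $1<p<\infty$ there are a set $P\subseteq\mathbb R^d$ with $|P|>k'$ and a $2^{1/d}$-run on $P$ such that*
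$$X(\mathcal C_{k'})\ge\tfrac k4\cdot X(\mathcal O_k).$$
*For $p\in\{1,\infty\}$ and every $c>2^{1/d}$ there is such a $c$-run.*

*Proof.* Let $1<p<\infty$ and apply Lemma 15 with $\theta=1/(16dkk')$. Let $g$ be the basis vector of $\Lambda$ that is parallel to $e_1$, and let $P=S_T+\{0,g,\dots,(k'-1)g\}$. By Lemma 8 and (1) there is a $\lambda$-run with $X(\mathcal C_{k'})\ge x_T/2$.

For $T\le i<T+d$ with $d\nmid i$, the extent of $S_T$ in coordinate $i$ is $h_{i-d}+h_{i-2d}+\dots\le h_i$. So $P$ lies in a box with side length at most $x_T$ in coordinate $0$ and at most $8k'\theta x_T$ in every other coordinate. Cutting this box into $k$ equal slabs orthogonal to $e_0$ shows
$$X(\mathcal O_k)\le x_T/k+8dk'\theta x_T=3x_T/(2k).$$
The ratio is therefore at least $k/3$.

For $p\in\{1,\infty\}$ choose $p'\in(1,\infty)$ such that the two norms differ by a factor of at most $\min\{c/\lambda,4/3\}$. Then every $\lambda$-run for $\ell_{p'}$ is a $c$-run for $\ell_p$, and the ratio is at least $k/4$. ∎

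Combining Theorem 6 with the case $k'=k$ of Theorem 16 gives our main result.

**Theorem 17.** *Let $d\ge2$ and $1<p<\infty$. For each of the diameter $k$-clustering problem, the $k$-center problem, and the discrete $k$-center problem in $(\mathbb R^d,\ell_p)$, the approximation factor of $c$-runs is bounded independently of $P$ and $k$ if and only if $c<2^{1/d}$.*

For a fixed norm, objective, and $c$, let $\alpha(s)$ be the supremum of the approximation factors of $c$-runs over all $P$ and $k$ that admit an optimal clustering with at most $s$ points per cluster.

**Theorem 18.** *Let $X\in\{\mathrm{diam},\mathrm{rad}\}$. For all $d\ge1$, all $c\ge1$, and every $\ell_p$-norm with $1\le p\le\infty$,*
$$\alpha(s)=s^{\max\{0,\ \log_2c-1/d\}+o(1)}\qquad(s\to\infty).$$
*For an arbitrary norm and $d\ge2$, the same holds for all $c\notin(2^{1/d},2^{1/(d-1)}]$.*

*Proof.* The upper bound is Theorem 6 with $\beta$ arbitrarily close to $\max\{1/d,\log_2c\}$. The lower bound is trivial for $c\le\lambda$. For $c>\lambda$ it follows from Lemma 9, with the patterns supplied by Lemmas 10, 11, and 15. For $d\ge2$ and $p\in\{1,\infty\}$ we take the patterns of Lemma 15 for a nearby norm $\ell_{p'}$, as in the proof of Theorem 16. ∎

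Finally we consider measurement errors. Call a symmetric function $\mathrm{dist}'$ on $P\times P$ a *$c$-perturbation* if $\mathrm{dist}\le\mathrm{dist}'\le c\cdot\mathrm{dist}$. It need not satisfy the triangle inequality.

**Corollary 19.** *Let $d\ge2$ and $1<p<\infty$. Suppose that exact **CL** for the diameter is run, with arbitrary tie-breaking, on a $c$-perturbation of the $\ell_p$-distances of a set $P\subseteq\mathbb R^d$. Its worst-case approximation factor with respect to the true distances is bounded if and only if $c<2^{1/d}$.*

*Proof.* Such an execution is a $c$-run, so Theorem 6 applies for $c<\lambda$.

For $c\ge\lambda$ consider the instances of Theorem 16. If $t$ is the lowest level at which two points $q,q'$ share a block, let $\mathrm{dist}'(q,q')=\min\{c\|q-q'\|,x_t\}$. If they share no block, let $\mathrm{dist}'(q,q')=c\|q-q'\|$. This is a $c$-perturbation. Every block of level $t+1$ has perturbed diameter at most $x_{t+1}$. By Definition 7, any two blocks of level $t$ contain a pair of points at perturbed distance at least $x_{t+1}$. So the merges that build the blocks in Lemma 8 are cheapest merges for $\mathrm{dist}'$. ∎

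## 5 Conclusions

The constant approximation factor of complete linkage in Euclidean space of dimension $d\ge2$ tolerates merges that are off by any fixed factor below $2^{1/d}$, and it does not tolerate the factor $2^{1/d}$. The loss arises entirely in the first phase, since the second phase works for every $c$ and in every metric space.

Some cases remain open. For norms other than $\ell_p$ we have only placed the threshold for the diameter and the radius between $2^{1/d}$ and $2^{1/(d-1)}$. We have not decided the boundary case $c=2^{1/d}$ for $d=1$, $\ell_1$, and $\ell_\infty$. Moreover, since Lemma 15 yields $c$-patterns with $c<2^{1/d}$, the constant in Theorem 6 must tend to infinity as $c$ approaches the threshold in Euclidean space. It would be interesting to know how fast it grows.
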